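\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bQ}{\boldsymbol Q}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bW}{\boldsymbol W}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\infconv}{\mathbin{\square}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
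\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumii}{\textup{(\alph{enumii})}}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Multirate primal-dual splitting for monotone inclusions,
with or without Kuhn--Tucker points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The splitting theorem of Combettes and Pesquet for inclusions with composite,
Lipschitzian, and parallel-sum operators assumes that a Kuhn--Tucker point
exists, activates every operator at every iteration, and yields weak
convergence. We improve it on these three counts by means of a strongly
convergent iteration in which each operator has its own period. When
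Kuhn--Tucker points exist, the residual of the last iterate is $O(1/n)$. The
bound is optimal among deterministic methods, up to an absolute constant, for
every allocation of evaluations among the resolvents, the Lipschitzian
operators, and the linear operators. When they do not exist, the primal
iterates of a regularized form of the iteration converge to a generalized
solution under a much weaker condition. In particular, one choice of parameters
solves every semialgebraic convex problem that has a minimizer, without
constraint qualification. No deterministic proximal method can do so for all
convex problems, even in the plane.
\end{abstract}

{\bfseries Keywords}
constraint qualification, monotone inclusion, multirate algorithm, oracle
complexity, parallel sum, strong convergence

{\bfseries Mathematics Subject Classifications (2020)}
47H05, 49M27, 49M29, 90C25, 90C60.

\section{Introduction}

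A structured monotone inclusion can often be decomposed by adjoining dual
variables and looking for a zero of the resulting Kuhn--Tucker operator
\cite{BC17,BAC11}. This paper deals with the following model, introduced by
Combettes and Pesquet in \cite{CP12}. In it,
$B\infconv D=(B^{-1}+D^{-1})^{-1}$ stands for the parallel sum.

\begin{problem}\label{prob:1}
Let $\HH,\GG_1,\ldots,\GG_m$ be real Hilbert spaces, set
$\GG=\GG_1\oplus\cdots\oplus\GG_m$, and fix strictly positive numbers
$\nu_0,\ldots,\nu_m,\lambda_1,\ldots,\lambda_m$. The data on $\HH$ are a vector
$z$, a maximally monotone operator $A$, and a monotone $\nu_0$-Lipschitzian
operator $C\colon\HH\to\HH$. The data on $\GG_i$ are a vector $r_i$, a maximally
monotone operator $B_i$, an operator $D_i$ such that
$D_i^{-1}\colon\GG_i\to\GG_i$ is monotone and $\nu_i$-Lipschitzian, and a linear
operator $L_i\colon\HH\to\GG_i$ with $\|L_i\|\leq\lambda_i$. The primal problem
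is to find a zero of
\begin{equation}
T\colon x\mapsto Ax+\sum_{i=1}^mL_i^*\big((B_i\infconv D_i)(L_ix-r_i)\big)+Cx-z.
\end{equation}
The Kuhn--Tucker operator on $\HH\oplus\GG$ is
\begin{equation}
\bK\colon(x,v)\mapsto\Big(Ax+Cx+\sum_{i=1}^mL_i^*v_i-z\Big)\times
\prod_{i=1}^m\big(B_i^{-1}v_i+D_i^{-1}v_i-L_ix+r_i\big),
\end{equation}
and $\bZ=\zer\bK$ is the set of Kuhn--Tucker points. The dual problem is to find
$v\in\GG$ such that $(x,v)\in\bZ$ for some $x\in\HH$.
\end{problem}

The main result of \cite{CP12}, Theorem~3.1 there, assumes that
$\zer T\neq\varnothing$, which amounts to $\bZ\neq\varnothing$. It applies
Tseng's method \cite{Tseng} to $\bK$, with step sizes below the reciprocal of
$\max_i\nu_i+(\sum_i\|L_i\|^2)^{1/2}$, and asserts weak convergence to a point
in $\bZ$. All the operators are evaluated at each iteration. Two examples show
what is left out.

\begin{example}\label{ex:1}
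Suppose that $m$ is large, $\nu_0=1$, and $\nu_i=\lambda_i=i^{-2}$ for
$i\geq1$. Most of the operators vary slowly, and yet they account for almost all
the evaluations.
\end{example}

\begin{example}\label{ex:2}
Let $m=1$, $C=0$, $B_1^{-1}=D_1^{-1}=0$, and let $A$ be the normal cone operator
of a closed convex set $S$. The underlying task is to maximize $\scal{x}{z}$
subject to $x\in S$ and $L_1x=r_1$. It can have a solution while
$\bZ=\varnothing$. For instance, take the unit disc centered at $(0,1)$ in
$\RR^2$, $L_1(s,t)=t$, $r_1=0$, and $z=(1,0)$. Solvable semidefinite programs
with a duality gap are further instances.
\end{example}

Later work has addressed these points separately. The block-iterative methods of
\cite{BuiC,CE18,JE22} activate only some of the operators at each iteration, and
\cite{BuiC,CE18} contain strongly convergent variants. Their convergence
theorems require Kuhn--Tucker points and do not quantify the effect of the
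individual activation frequencies. Anchored extragradient methods
\cite{COZ,LK21,TD23,YR21} have an $O(1/n)$ residual, and their strong
convergence is studied in \cite{YR22}. Applied to $\bK$, they evaluate all the
operators equally often. Sliding methods \cite{KB24,LO21} separate the numbers
of evaluations for variational inequalities. They bound the gap at an averaged
point and, in \cite{KB24}, the constant is exponential in the number of
operators. The closest multirate result is that of Zhang and Jaillet
\cite{ZJ25}, who update the dual blocks of a bilinear convex-concave saddle
problem with individual periods. Optimizing the parameters in
\cite[Theorem~3.1]{ZJ25} produces, for the ergodic duality gap, the square root
that appears in \eqref{e:beta} below. In the absence of multipliers, convergence
results are available for best approximation and strongly convex programs
\cite{BD86,Sumin}, for averaged iterates in linearly constrained minimization
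\cite{Mal17}, and for objective values under strong duality \cite{RLY19}.

Our aim is to treat all these points with one iteration. Assign arbitrary integer
periods $p_0$ to $C$, $p_i$ to $D_i^{-1}$, and $q_i$ to $L_i$, and set
\begin{equation}\label{e:beta}
\beta=\max_{0\leq i\leq m}p_i\nu_i+\lambda,\quad\text{where}\quad
\lambda=\sqrt{\sum_{i=1}^mq_i^2\lambda_i^2}.
\end{equation}
If $\bZ\neq\varnothing$, the iterates converge strongly to a Kuhn--Tucker point.
At every common multiple $n$ of the periods, the residual is at most
$2\beta\dist(\bx_0,\bZ)/n$, up to a factor arbitrarily close to $1$. We prove a
matching lower bound, which determines the minimax residual for arbitrary
separate budgets on the $3m+2$ operators, with constants independent of $m$. We
also show that the condition $\bZ\neq\varnothing$ can be replaced by a condition
on approximate multipliers, which may blow up at any rate prescribed in advance.
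This covers Example~\ref{ex:2} whenever $S$ is semialgebraic and a maximizer
exists.

Section~\ref{sec:2} gathers the tools. The algorithm and its analysis occupy
Section~\ref{sec:3}, and the lower bound is established in Section~\ref{sec:4}.
Section~\ref{sec:5} is devoted to minimization without constraint qualification.

\section{Notation and background}\label{sec:2}

We follow \cite{BC17}, where the basic facts on monotone operators and convex
functions used below can be found. Thus $J_A=(\mathrm{Id}+A)^{-1}$, $N_S$ is the
normal cone operator of $S$, and $\Gamma_0(\HH)$ consists of the proper lower
semicontinuous convex functions on $\HH$. If $\bU$ is self-adjoint and strongly
positive, $\|\bx\|_{\bU}^2=\scal{\bx}{\bU\bx}$. The distance to $\varnothing$ is
$+\infty$. As in \cite{CP12}, we write $\bK=\bM+\bQ$, where
\begin{equation}
\bM\colon(x,v)\mapsto(Ax-z)\times\prod_{i=1}^m(B_i^{-1}v_i+r_i)
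\end{equation}
is maximally monotone and $\bQ$ is monotone and Lipschitzian. Hence $\bK$ is
maximally monotone.

Two further results will be needed. By Wittmann's theorem \cite{Witt}, if $J$ is
a nonexpansive operator on a Hilbert space and has a fixed point, then the
sequence $s_l=(s_0+lJs_{l-1})/(l+1)$ converges strongly to the fixed point
nearest to $s_0$. Next, for $g\in L^2(\RR)$, let $\mathcal Mg(s)$ be the
supremum of the means of $|g|$ over the bounded intervals containing $s$. Then
\cite{GM97}
\begin{equation}\label{e:HL}
\|\mathcal Mg\|_2^2\leq(1+\sqrt2)^2\|g\|_2^2\leq6\|g\|_2^2.
\end{equation}

Given a sequence $(a_n)_{n\geq1}$, we set $\dot a_1=a_1$ and
$\dot a_n=na_n-(n-1)a_{n-1}$, so that $a_n$ is the mean of
$\dot a_1,\ldots,\dot a_n$. Expanding the products and telescoping gives
\begin{equation}\label{e:dot}
\sum_{t=1}^n\scal{\dot a_t}{\dot b_t}=n\scal{a_n}{b_n}
+\sum_{t=2}^nt(t-1)\scal{a_t-a_{t-1}}{b_t-b_{t-1}}.
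\end{equation}

Finally, we define generalized solutions. Observe that $u\in Tx$ if and only if
$(u,0)\in\bK(x,v)$ for some $v\in\GG$. For $t>0$, set
\begin{equation}\label{e:omega}
\omega_t(x,u)=\inf\big\{\|x'-x\|+\|u'-u\|+t^{-1}\|v\|^2+t\|w\|^2\;\big|\;
(u',w)\in\bK(x',v)\big\},
\end{equation}
and define $\widetilde T\colon\HH\to2^\HH$ by
\begin{equation}
u\in\widetilde Tx\quad\Leftrightarrow\quad\lim_{t\to+\infty}\omega_t(x,u)=0.
\end{equation}
This is a variant of the variational sum and composition of \cite{ABT94,PRT03}.
If $u\in Tx$, then $\omega_t(x,u)=O(1/t)$, so $\widetilde T$ extends $T$. It is
monotone: write the monotonicity inequality of $\bK$ for two approximating
families, and note that its dual part vanishes in the limit because
$\|v\|=o(t^{1/2})$ and $\|w\|=o(t^{-1/2})$. In minimization problems,
$\widetilde T$ is the subdifferential of the objective (Theorem~\ref{t:3}).

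\section{Main result}\label{sec:3}

Fix $\chi\in\left]0,1\right[$ and strictly positive integers
$p_0,\ldots,p_m,q_1,\ldots,q_m$. Set $p_{m+i}=q_i$, let $P$ be the least common
multiple of $p_0,\ldots,p_{2m}$, and set $\PP=\{P,2P,\ldots\}$. Let $\beta$ and
$\lambda$ be as in \eqref{e:beta}. For $\bx=(x,v)$ and $1\leq i\leq m$, define
\begin{equation}\label{e:SQ}
\begin{aligned}
S_0\bx&=\sqrt{\nu_0/\chi}\,x,&
Q_0\xi&=\sqrt{\chi/\nu_0}\,C\big(\sqrt{\chi/\nu_0}\,\xi\big),\\
S_i\bx&=\sqrt{\nu_i/\chi}\,v_i,&
Q_i\xi&=\sqrt{\chi/\nu_i}\,D_i^{-1}\big(\sqrt{\chi/\nu_i}\,\xi\big),\\
S_{m+i}\bx&=\bigg(\sqrt{\frac{q_i\lambda_i^2}{\chi\lambda}}\,x,
\sqrt{\frac{\lambda}{\chi q_i}}\,v_i\bigg),&
Q_{m+i}(\xi,\xi')&=\frac{\chi}{\lambda_i}\big(L_i^*\xi',-L_i\xi\big).
\end{aligned}
\end{equation}
Each $Q_k$ is monotone and $\chi$-Lipschitzian, and
$\bQ=\sum_{k=0}^{2m}S_k^*Q_kS_k$. The operators
\begin{equation}
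\bW=\sum_{k=0}^{2m}S_k^*S_k\quad\text{and}\quad\bU=\sum_{k=0}^{2m}p_kS_k^*S_k
\end{equation}
multiply each of the $m+1$ components by a strictly positive scalar. For $\bU$,
these scalars are $((p_i\nu_i+\lambda)/\chi)_{0\leq i\leq m}$, so that
$\|\bU\|=\beta/\chi$.

\begin{theorem}\label{t:1}
In Problem~\ref{prob:1}, let $\bx_0\in\HH\oplus\GG$ have primal component $x_0$,
let $(\eps_n)_{n\geq1}$ be in $\left[0,+\infty\right[$, and set
$\bM_n\colon(x,v)\mapsto\bM(x,v)+(\eps_n(x-x_0),0)$. For every
$k\in\{0,\ldots,2m\}$, let $(e_{k,j})_{j\geq1}$ be a sequence in the range of
$S_k$, and set $\xi_{k,0}=S_k\bx_0$ and $\eta_{k,0}=\zeta_{k,0}=0$. Iterate
\begin{equation}\label{e:algo}
\begin{array}{l}
\text{For }n=1,2,\ldots\\
\left\lfloor
\begin{array}{l}
\text{For }k=0,\ldots,2m\\
\left\lfloor
\begin{array}{l}
j=\lceil n/p_k\rceil,\quad\theta=n/p_k-j+1\\
\text{If }n=(j-1)p_k+1\\
\left\lfloor
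\begin{array}{l}
s_{k,j}=\big(\xi_{k,0}+(j-1)\xi_{k,j-1}\big)/j\\
\eta_{k,j}=s_{k,j}-Q_k\big(s_{k,j}-(1-1/j)\zeta_{k,j-1}\big)+e_{k,j}
\end{array}\right.\\
y_{k,n}=(p_k/n)\big((1-\theta)(j-1)\eta_{k,j-1}+\theta j\eta_{k,j}\big)
\end{array}\right.\\[1mm]
\bx_n=(\bW+\bM_n)^{-1}\big(\sum_{k=0}^{2m}S_k^*y_{k,n}\big)\\
\text{For every $k$ such that $j=n/p_k$ is an integer}\\
\left\lfloor
\begin{array}{l}
\xi_{k,j}=S_k\bx_n\\
\zeta_{k,j}=\eta_{k,j}-\xi_{k,j}+Q_k\xi_{k,j}.
\end{array}\right.
\end{array}\right.
\end{array}
\end{equation}
Denote by $x_n$ the primal component of $\bx_n$ and, for $n\in\PP$, set
\begin{equation}
\bu_n=\sum_{k=0}^{2m}S_k^*\zeta_{k,n/p_k}\quad\text{and}\quad
E_n=\sum_{k=0}^{2m}p_k\sum_{j=1}^{n/p_k}j^2\|e_{k,j}\|^2.
\end{equation}
\begin{enumerate}
\item
Suppose that $\eps_n\equiv0$ and $E_n=o(n)$.
\begin{enumerate}
\item
If $\bZ\neq\varnothing$ then, for every $n\in\PP$, $\bu_n\in\bK\bx_n$ and
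\begin{equation}\label{e:rate}
\|\bu_n\|\leq\frac{2\beta\dist(\bx_0,\bZ)}{\chi n}
+\frac1n\sqrt{\frac{\beta E_n}{\chi(1-\chi)}}.
\end{equation}
\item
If $\bZ\neq\varnothing$, then $(\bx_n)_{n\geq1}$ converges strongly to the point
of $\bZ$ nearest to $\bx_0$ in the norm $\|\cdot\|_{\bU}$. The components of
this point solve the primal and the dual problem.
\item
If $\bZ=\varnothing$, then $\|\bx_n\|\to+\infty$ as $n\to+\infty$ in $\PP$.
\item
If $A+C$ is strongly monotone and $\overline x\in\zer\widetilde T$, then
$x_n\to\overline x$ strongly, whether or not $\bZ$ is empty.
\end{enumerate}
\item
Suppose that $\widetilde T$ is maximally monotone and has a zero, and let
$\overline x$ be the projection of $x_0$ onto $\zer\widetilde T$. Suppose that
\begin{equation}\label{e:slow}
0<\eps_n\to0,\qquad n\Big(1-\frac{\eps_{n-1}}{\eps_n}\Big)\to0,\qquad
\frac{\omega_n(\overline x,0)}{\eps_n}\to0,
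\end{equation}
and that $E_n=o(n\eps_n)$. Then $x_n\to\overline x$ strongly, whether or not
$\bZ$ is empty.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (ii), \eqref{e:slow} gives $\dot\eps_n/\eps_n\to1$. Hence $(n\eps_n)$ is
eventually increasing, $\sum\eps_n=+\infty$, and
\begin{equation}\label{e:stolz}
n\eps_n=\sum_{t=1}^n\dot\eps_t\sim\sum_{t=1}^n\eps_t\to+\infty.
\end{equation}
Since $y_{k,n}$ is a convex combination of $\eta_{k,j-1}$ and $\eta_{k,j}$, the
iteration commutes with the translation which replaces $\bM$ by
$\bM(\cdot+\bx_0)$ and $Q_k$ by $Q_k(\cdot+S_k\bx_0)$. This translation changes
$\omega_t$ by at most a factor $2$ and a term $O(1/t)$, which does not affect
the hypotheses. We therefore assume that $\bx_0=0$. Set $\bK_n=\bM_n+\bQ$ and
\begin{equation}
\ba_n=\sum_{k=0}^{2m}S_k^*(y_{k,n}-S_k\bx_n)\in\bM_n\bx_n.
\end{equation}
For $n\in\PP$ we have $y_{k,n}=\eta_{k,n/p_k}$, and hence
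$\bu_n=\ba_n+\bQ\bx_n\in\bK_n\bx_n$. In what follows, $c$ denotes constants
independent of the iteration indices.

We first derive an energy inequality. Fix $n\in\PP$ and $k$, drop the index $k$,
and set $N=n/p$. For $j\geq1$, set
$\widehat\xi_j=(1-1/j)(\xi_{j-1}-\zeta_{j-1})$. By \eqref{e:algo},
\begin{equation}\label{e:bd}
d_j:=\dot\xi_j+(j-1)\zeta_{j-1}=j(\xi_j-\widehat\xi_j),\qquad
b_j:=\dot\xi_j+j\zeta_j=j(Q\xi_j-Q\widehat\xi_j+e_j).
\end{equation}
Thus $\|b_j\|\leq\chi\|d_j\|+j\|e_j\|$ and, by convexity,
$\|b_j\|^2\leq\chi\|d_j\|^2+j^2\|e_j\|^2/(1-\chi)$. Moreover,
\[
\|b_j\|^2-\|d_j\|^2=\|j\zeta_j\|^2-\|(j-1)\zeta_{j-1}\|^2
+2\scal{\dot\xi_j}{\dot\zeta_j}.
\]
We sum over $j$, insert $\zeta_j=\eta_j-\xi_j+Q\xi_j$, and apply \eqref{e:dot}
to $(\xi_j)$ and $(Q\xi_j)$. Since $Q$ is monotone, we obtain
\begin{equation}\label{e:local}
\|N\zeta_N\|^2+2N\scal{\xi_N}{Q\xi_N}
+2\sum_{j=1}^N\scal{\dot\xi_j}{\dot\eta_j-\dot\xi_j}
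+(1-\chi)\sum_{j=1}^N\|d_j\|^2\leq\sum_{j=1}^N\frac{j^2\|e_j\|^2}{1-\chi}.
\end{equation}
On $\{(j-1)p,\ldots,jp\}$, the map $t\mapsto ty_t$ is affine with slope
$\dot\eta_j$. Hence $\dot y_t=\dot\eta_j$ for $(j-1)p<t\leq jp$. The mean of
$S\dot\bx_t$ over these $p$ values of $t$ is $\dot\xi_j$. Therefore
\begin{equation}\label{e:jensen}
p\scal{\dot\xi_j}{\dot\eta_j-\dot\xi_j}=\sum_{t=(j-1)p+1}^{jp}
\Big(\scal{S\dot\bx_t}{\dot y_t-S\dot\bx_t}+\|S\dot\bx_t-\dot\xi_j\|^2\Big).
\end{equation}
Restore the index $k$. The scalar products on the right of \eqref{e:jensen} add
up over $k$ to $\scal{\dot\bx_t}{\dot\ba_t}$. By monotonicity of $\bM$,
\[
\scal{\bx_t-\bx_{t-1}}{\ba_t-\ba_{t-1}}\geq\eps_t\|x_t-x_{t-1}\|^2
+(\eps_t-\eps_{t-1})\scal{x_t-x_{t-1}}{x_{t-1}}\qquad(t\geq2).
\]
Completing the square and using \eqref{e:dot}, we get
$2\sum_{t=1}^n\scal{\dot\bx_t}{\dot\ba_t}\geq2n\scal{\bx_n}{\ba_n}-F_n$, where
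\begin{equation}\label{e:F}
F_n=0\;\text{ in case (i)},\qquad
F_n=\sum_{t=2}^n\frac{t^2(\eps_t-\eps_{t-1})^2}{2\eps_t}\|x_{t-1}\|^2
\;\text{ in case (ii)}.
\end{equation}
Next, with $N_k=n/p_k$, we have $n\bu_n=\sum_kp_kS_k^*(N_k\zeta_{k,N_k})$, and
the Cauchy--Schwarz inequality yields
$\|n\bu_n\|^2\leq\|\bU\|\sum_kp_k\|N_k\zeta_{k,N_k}\|^2$. Set $\Sigma_0=0$ and
\[
\Sigma_n=E_n+\sum_{k=0}^{2m}\sum_{t=1}^n
\Big(\|S_k\dot\bx_t-\dot\xi_{k,\lceil t/p_k\rceil}\|^2
+\|d_{k,\lceil t/p_k\rceil}\|^2\Big).
\]
Multiplying \eqref{e:local} by $p_k$ and summing over $k$, we conclude that
\begin{equation}\label{e:energy}
(\forall n\in\PP)\quad\frac\chi\beta\|n\bu_n\|^2+2n\scal{\bx_n}{\bu_n}
+(1-\chi)(\Sigma_n-E_n)\leq\frac{E_n}{1-\chi}+F_n.
\end{equation}

We now relate the motion of the iterates to the residual. Let $n\in\PP$,
$n-P<t\leq n$, and $j=\lceil t/p_k\rceil$. By \eqref{e:bd},
\[
S_k\dot\bx_t+N_k\zeta_{k,N_k}=(S_k\dot\bx_t-\dot\xi_{k,j})+b_{k,j}
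+\sum_{l=j+1}^{N_k}(b_{k,l}-d_{k,l}).
\]
The right-hand side has at most $P+1$ terms, each of norm at most
$c\sqrt{\Sigma_n-\Sigma_{n-P}}$. Applying $p_k\bU^{-1}S_k^*$ and summing over
$k$ gives
\begin{equation}\label{e:motion}
\|\dot\bx_t+n\bU^{-1}\bu_n\|\leq c\sqrt{\Sigma_n-\Sigma_{n-P}}
\qquad(n-P<t\leq n).
\end{equation}
Let $\Phi_n$ be the maximum of $(\|l\bu_l\|^2+\Sigma_l)^{1/2}$ over $l\in\PP$,
$l\leq n$. Then $\|\dot\bx_t\|\leq c\Phi_n$ for all $t\leq n$. Since $\bx_t$ is
the mean of $\dot\bx_1,\ldots,\dot\bx_t$ and
$\bx_t-\bx_{t-1}=(\dot\bx_t-\bx_{t-1})/t$, it follows that
\begin{equation}\label{e:between}
\|\bx_t\|\leq c\Phi_n\quad(t\leq n),\qquad
\|\bx_t-\bx_n\|\leq c\Phi_n/n\quad(n-P<t\leq n).
\end{equation}

(i)(a): For $\overline\bx\in\bZ$, monotonicity gives
$\scal{\bx_n}{\bu_n}\geq-\|\overline\bx\|\,\|\bu_n\|$. Thus \eqref{e:energy}
yields a quadratic inequality for $\|n\bu_n\|$, from which \eqref{e:rate}
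follows. It also yields $\Phi_n^2\leq c(1+E_n)=o(n)$.

(i)(b): The operator $J=J_{P\bU^{-1}\bK}$ is nonexpansive for $\|\cdot\|_{\bU}$
and its fixed point set is $\bZ$. Averaging \eqref{e:motion} over $t$, with
$n=lP$, shows that
\[
\boldsymbol h_l=l\bx_{lP}-(l-1)\bx_{(l-1)P}+lP\bU^{-1}\bu_{lP}
\quad\text{satisfies}\quad
\|\boldsymbol h_l\|_{\bU}^2\leq c(\Sigma_{lP}-\Sigma_{(l-1)P}).
\]
By construction, $\bx_{lP}=J\big((1-1/l)\bx_{(l-1)P}+\boldsymbol h_l/l\big)$.
Set $\boldsymbol z_0=0$ and $\boldsymbol z_l=J((1-1/l)\boldsymbol z_{l-1})$. By
induction and the Cauchy--Schwarz inequality,
\[
l\|\bx_{lP}-\boldsymbol z_l\|_{\bU}\leq\sum_{l'=1}^l\|\boldsymbol h_{l'}\|_{\bU}
\leq c\sqrt{l\,\Sigma_{lP}}=o(l).
\]
Wittmann's theorem, applied to $l\boldsymbol z_l/(l+1)$, shows that
$(\boldsymbol z_l)$ converges strongly to the point of $\bZ$ of least
$\bU$-norm. So does $(\bx_{lP})$ and, by \eqref{e:between}, the whole sequence.

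(i)(c): Along a bounded subsequence of $(\bx_n)_{n\in\PP}$, \eqref{e:energy}
forces $\bu_n\to0$. As $\bK$ is maximally monotone, a weak sequential cluster
point of this subsequence would lie in $\bZ$.

(i)(d) and (ii): Let $\alpha_n$ be the strong monotonicity constant of $A+C$ in
the first case, and let $\alpha_n=\eps_n$ in the second. In both cases,
\begin{equation}\label{e:strong}
\scal{\bx-\bx'}{\bu-\bu'}\geq\alpha_n\|x-x'\|^2
\quad\text{whenever }\bu\in\bK_n\bx\text{ and }\bu'\in\bK_n\bx'.
\end{equation}
Hence $(x,v)\mapsto\bK_n(x,v)+(0,v/n)$ is maximally and strongly monotone. Let
$\widetilde\bx_n=(\widetilde x_n,\widetilde v_n)$ be its zero. We claim that
\begin{equation}\label{e:path}
\widetilde x_n\to\overline x\quad\text{and}\quad
\|\widetilde v_n\|^2=o(n\alpha_n).
\end{equation}
Let $(u',w)\in\bK(x',v)$. From \eqref{e:strong} and the inequality
$2\scal{\widetilde v_n-v}{\widetilde v_n+nw}\geq
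\|\widetilde v_n\|^2-\|v\|^2-n^2\|w\|^2$, we get
\begin{equation}\label{e:test}
\alpha_n\|\widetilde x_n-x'\|^2+\frac{\|\widetilde v_n\|^2}{2n}\leq
\scal{x'-\widetilde x_n}{u'+\eps_nx'}+\frac{\|v\|^2}{2n}+\frac{n\|w\|^2}{2}.
\end{equation}
Since $\omega_n(\overline x,0)=o(\alpha_n)$, there are $x_n'\to\overline x$ and
$u_n'=o(\alpha_n)$ such that
\begin{equation}\label{e:test2}
\|\widetilde x_n-x_n'\|^2+\frac{\|\widetilde v_n\|^2}{2n\alpha_n}\leq
\scal{x_n'-\widetilde x_n}{(u_n'+\eps_nx_n')/\alpha_n}+o(1).
\end{equation}
In case (i)(d), $(u_n'+\eps_nx_n')/\alpha_n\to0$ and \eqref{e:path} follows. In
case (ii), this vector tends to $\overline x$, so $(\widetilde x_n)$ is bounded.
Let $\widehat x$ be one of its weak sequential cluster points and let
$(x,u)\in\gra\widetilde T$. Using in \eqref{e:test} points that realize
$\omega_n(x,u)\to0$, we obtain $\scal{x-\widehat x}{u}\geq0$. By maximality,
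$\widehat x\in\zer\widetilde T$, and so
$\scal{\overline x-\widehat x}{\overline x}\leq0$. The upper limit of the
right-hand side of \eqref{e:test2} is thus at most $0$, which proves
\eqref{e:path}.

It remains to compare $x_n$ with $\widetilde x_n$. For $l\in\PP$, we apply
\eqref{e:strong} to $\bu_l\in\bK_l\bx_l$ and
$(0,-\widetilde v_l/l)\in\bK_l\widetilde\bx_l$ to get
\[
l\scal{\bx_l}{\bu_l}\geq l\alpha_l\|x_l-\widetilde x_l\|^2
-\|\widetilde\bx_l\|\big(\|l\bu_l\|+\|\bx_l\|\big).
\]
For $n\in\PP$, set $G_n=E_n+F_n+\max_{l\leq n}\|\widetilde\bx_l\|^2$. Then
\eqref{e:energy} and \eqref{e:between} give, for every $l\in\PP$ with $l\leq n$,
\[
\|l\bu_l\|^2+\Sigma_l+l\alpha_l\|x_l-\widetilde x_l\|^2\leq
c\big(G_n+\sqrt{G_n}\,\Phi_n\big).
\]
Maximizing over $l$ yields $\Phi_n^2\leq cG_n$. Taking $l=n$, and using
\eqref{e:between} and the boundedness of $(\alpha_n)$, we obtain
\begin{equation}\label{e:track}
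\|x_t-\widetilde x_n\|^2\leq\frac{cG_n}{n\alpha_n}\qquad(n-P<t\leq n).
\end{equation}
Set $X_n=\max_{t\leq n}\|x_t\|$. The sequence $(n\alpha_n)$ eventually increases
to $+\infty$, so \eqref{e:path} and the assumption on $E_n$ give
$G_n-F_n=o(n\alpha_n)$. The coefficients in \eqref{e:F} are $o(\eps_t)$, so
\eqref{e:stolz} gives $F_n\leq o(n\alpha_n)X_n^2$. The right-hand side of
\eqref{e:track} is therefore $o(1)(1+X_n^2)$. If $(x_t)$ were unbounded, then
for infinitely many $n\in\PP$ the maximum $X_n$ would be attained at some
$t>n-P$. For these $n$ we would have
$X_n\leq\|\widetilde x_n\|+o(1)(1+X_n)$, which contradicts $X_n\to+\infty$.
Hence $(x_t)$ is bounded, and \eqref{e:track} and \eqref{e:path} give
$x_t\to\overline x$.
\end{proof}

\begin{remark}\label{r:1}
We record some facts about the implementation and the hypotheses.
\begin{enumerate}
\item
The algorithm is fully split. Since $\bW$ is scalar on each component, the
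components of $\bx_n$ are obtained in parallel, from one resolvent of $A$ and
one resolvent of each $B_i^{-1}$.
\item
For $n\in\PP$, computing $\bx_n$ takes $2n/p_k-1$ evaluations of $Q_k$. A
component of $\bx_t$ is needed only when it enters some $\xi_{k,j}$. Thus the
resolvent of $B_i^{-1}$ is called only at multiples of $p_i$ or $q_i$, and that
of $A$ only at multiples of one of $p_0,q_1,\ldots,q_m$.
\item
An error of size $\delta$ in $Q_k\xi_{k,j}$ and an error of size $\delta'$ in
$\xi_{k,j}$, caused by inexact resolvents, act only through $\eta_{k,j+1}$. They
change it by at most $\delta+4\delta'$ and can be absorbed in $e_{k,j+1}$. The
condition $E_n=o(n)$ holds if $j\|e_{k,j}\|\to0$ for every $k$. This includes
all errors with a decreasing summable majorant, and nonsummable ones such as
$1/(j\log j)$. It does not include all the summable errors allowed in
\cite{CP12}.
\item
Since $\omega_n(\overline x,0)\to0$ by definition, a sequence satisfying
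\eqref{e:slow} always exists. Indeed, choose $n_{l+1}\geq2n_l$ such that
$\omega_n(\overline x,0)\leq l^{-2}$ for $n\geq n_l$, and let $1/\eps_n$ be
piecewise affine in $\log n$, with value $l$ at $n_l$. The choice
$\eps_n=1/\log(n+1)$ works whenever $\omega_n(\overline x,0)=o(1/\log n)$. By
comparison, a multiplier for $\overline x$ gives
$\omega_n(\overline x,0)=O(1/n)$. We claim no rate in Theorem~\ref{t:1}(ii).
\end{enumerate}
\end{remark}

\begin{remark}
The proof draws on several earlier ideas.
\begin{enumerate}
\item
With a single operator $Q_k$ of period $1$ and $\eps_n\equiv0$, the recursion is
the fast extragradient method of \cite{LK21}, in the composite form studied in
\cite{COZ,TD23}. The comparison with an exact Halpern sequence follows
\cite{YR22}.
\item
Attaching a separate proximal term to each operator is the device of
\cite{KB24,LO21,ZJ25}. Here it is combined with the affine interpolation of
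$ny_{k,n}$, which leads to \eqref{e:jensen} and to a residual bound for general
monotone operators.
\item
Slowly vanishing Tikhonov terms are classical \cite{Bruck}, as is their coupling
with a faster penalty in ill-posed programming \cite{Vas81}. In
\eqref{e:algo}, the penalty is supplied by the anchoring of the dual variables.
\end{enumerate}
\end{remark}

\section{Optimality of the rate}\label{sec:4}

Fix $\varrho>0$ and the constants $(\nu_i)$ and $(\lambda_i)$. Consider the
instances of Problem~\ref{prob:1} in which all the spaces are $\ell^2$, $z=0$,
$r_i=0$, and $\dist(0,\bZ)\leq\varrho$. A \emph{budget} consists of strictly
positive integers which allow
\begin{itemize}
\item $\mathsf R_0$ evaluations of $J_{\gamma A}$ and $\mathsf R_i$ evaluations
of $J_{\gamma B_i^{-1}}$, with $\gamma>0$ chosen freely each time;
\item $\mathsf N_0$ evaluations of $C$ and $\mathsf N_i$ evaluations of
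$D_i^{-1}$;
\item $\mathsf L_i$ evaluations of each of $L_i$ and $L_i^*$.
\end{itemize}
A \emph{method} chooses the next operator and its argument as arbitrary
deterministic functions of the previous answers. It respects the budget whatever
the answers are, and it returns a point $\bx$. The minimax residual
$\mathfrak R$ is the infimum over methods of the supremum over instances of
$\dist(0,\bK\bx)$.

\begin{theorem}\label{t:2}
For every $m$ and every budget,
$10^{-5}\varrho\,\mathfrak b\leq\mathfrak R\leq8\varrho\,\mathfrak b$, where
\begin{equation}\label{e:b}
\mathfrak b=\max_{0\leq i\leq m}\frac{\nu_i}{\min\{\mathsf N_i,\mathsf R_i\}}
+\sqrt{\sum_{i=1}^m\frac{\lambda_i^2}
{\min\{\mathsf L_i,\mathsf R_i,\mathsf R_0\}^2}}.
\end{equation}
\end{theorem}

The lower bound uses a chain of hidden directions, as in \cite{Nem92}, whose
links are assigned to the operators according to the order of the queries, as in
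\cite{WS16}. The difficulty is that the budgets may have many different orders
of magnitude. It is handled by the following Poincar\'e inequality, whose proof
is modeled on that of the Carleson embedding theorem.

Let $\theta_1,\ldots,\theta_m>0$ have sum $1$ and let $n_1,\ldots,n_m\geq1$.
Consider adjacent half-open intervals
$I_0=\left[-1,0\right[,I_1,\ldots,I_N,I_{N+1}=\left[b,b+1\right[$, where
$b\leq1$. Each of $I_1,\ldots,I_N$ bears one label $i$ and has length
$\theta_i/n_i$, while $I_0$ and $I_{N+1}$ bear all the labels. An
\emph{$i$-cell} is the convex hull of two successive intervals among those
bearing the label $i$.

\begin{lemma}\label{l:1}
Let $\phi$ be constant on each $I_t$, with value $1$ on $I_0$ and $0$ on
$I_{N+1}$. Let $V_i$ be the sum over the $i$-cells $\Gamma$ of
$\min_{a\in\RR}\int_\Gamma|\phi-a|^2$. Then
$\sum_{i=1}^m\theta_in_i^2V_i\geq4000^{-2}$.
\end{lemma}

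\begin{proof}
Extend $\phi$ by $1$ to the left and by $0$ to the right. Order the labels so
that $n_1\leq\cdots\leq n_m$, set $\Theta_i=\sum_{l\geq i}\theta_l$, and let
$h_i$ be the integer power of $2$ such that $h_i\leq\Theta_i/(288n_i)<2h_i$.
Then $h_i/h_l$ is an integer for $l\geq i$. For $j\in\mathbb Z$, let $a_{i,j}$
be the mean of $\phi$ on $\left[jh_i,(j+1)h_i\right[$, and let $g_i$ be the
function equal to $g_{i,j}=|a_{i,j+1}-a_{i,j}|/h_i$ on this interval. Since
$\int g_i\geq1$ and $g_i$ vanishes outside an interval of length $2$, we have
$\|g_i\|_2^2\geq1/2$.

Set $W_{i,j}=\left[jh_i,(j+2)h_i\right[$. For fixed $i$, every point lies in two
of these windows. We consider only the windows with $g_{i,j}\neq0$, all of which
are contained in $\left[-1,b+1\right[$. Call $W_{i,j}$ good if it is contained
in an $i$-cell, and bad otherwise. Let $\sigma_i$ be the sum of $h_ig_{i,j}^2$
over the bad windows. For every $a\in\RR$,
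$h_i|a_{i,j+1}-a_{i,j}|^2\leq2\int_{W_{i,j}}|\phi-a|^2$. Summing over the good
windows, cell by cell, gives
\begin{equation}\label{e:good}
\|g_i\|_2^2-\sigma_i\leq4V_i/h_i^2.
\end{equation}

Now let $l\geq i$. Both $a_{i,j}$ and $a_{i,j+1}$ are averages of numbers
$a_{l,j'}$ attached to subintervals of $W_{i,j}$, and any two of these numbers
differ by at most $\int_{W_{i,j}}g_l$. Hence $g_{i,j}\leq2\mathcal Mg_l$ on
$W_{i,j}$. Successive $i$-cells overlap in an interval labeled $i$, so a bad
window contains an entire interval $I_t$, $1\leq t\leq N$, labeled $i$. Each
such interval lies in at most two windows. Denoting their union by $\Omega_i$,
we obtain
\[
\sigma_i\leq\frac{8h_in_i}{\theta_i}\int_{\Omega_i}(\mathcal Mg_l)^2
\leq\frac{\Theta_i}{36\,\theta_i}\int_{\Omega_i}(\mathcal Mg_l)^2.
\]
The sets $\Omega_i$ are disjoint, so \eqref{e:HL} yields
$\sum_{i\leq l}\theta_i\sigma_i/\Theta_i\leq\|g_l\|_2^2/6$. Set
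$\pi_i=\Theta_i^3-\Theta_{i+1}^3$, where $\Theta_{m+1}=0$. Then
$\pi_i\leq3\theta_i\Theta_i^2$ and $\sum_{l\geq i}\pi_l=\Theta_i^3$. Therefore
\[
\sum_{i=1}^m\pi_i\sigma_i
\leq3\sum_{i=1}^m\frac{\theta_i\sigma_i}{\Theta_i}\sum_{l\geq i}\pi_l
\leq\frac12\sum_{l=1}^m\pi_l\|g_l\|_2^2.
\]
Together with \eqref{e:good}, this gives
\[
\frac14\leq\frac12\sum_{i=1}^m\pi_i\|g_i\|_2^2
\leq\sum_{i=1}^m\frac{4\pi_iV_i}{h_i^2}
\leq12\cdot576^2\sum_{i=1}^m\theta_in_i^2V_i,
\]
and $48\cdot576^2<4000^2$.
\end{proof}

Set $\XX=\ell^2$, fix a unit vector $\mathsf e_0\in\XX$, and define the isometry
$\Delta\colon\XX\to\XX^2\colon w\mapsto(w,w)/\sqrt2$.

\begin{lemma}\label{l:2}
Consider a deterministic adaptive procedure which evaluates unknown orthogonal
projectors $\Pi_1,\ldots,\Pi_m$ on $\XX^2$, at most $n_1,\ldots,n_m$ times
respectively, and returns $\widehat w\in\XX$. There exist such projectors and
$\overline w\in\XX$ for which $\scal{\overline w}{\mathsf e_0}=1$,
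$\|\overline w\|\leq\sqrt3$, $\Pi_i\Delta\overline w=0$ for every $i$, and
\begin{equation}
\sqrt{\sum_{i=1}^m\lambda_i^2\|\Pi_i\Delta\widehat w\|^2}\geq
\frac{|\scal{\widehat w}{\mathsf e_0}|}{6000}
\sqrt{\sum_{i=1}^m\frac{\lambda_i^2}{n_i^2}}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\theta_i$ proportional to $\lambda_i^2/n_i^2$. We build the intervals as
the queries arrive. If the $t$th query is addressed to $\Pi_i$, append an
interval $I_t$ labeled $i$. Choose a unit vector $\mathsf e_t$ orthogonal to
$\mathsf e_0,\ldots,\mathsf e_{t-1}$ and to both components of the first $t$
queries. After the last query, append $I_{N+1}$ and choose $\mathsf e_{N+1}$ in
the same way, orthogonal to $\widehat w$ as well. The bounds on the numbers of
queries ensure that $b\leq1$.

Identify $\mathsf e_t$ with the function $1_{I_t}/\sqrt{|I_t|}$. For a cell
$\Gamma$, let $\XX_\Gamma$ be the space of functions with zero integral in the
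span of $\{\mathsf e_t\mid I_t\subset\Gamma\}$. Number the $i$-cells from left
to right. Those of equal parity are disjoint, and we let $\Pi_i$ be the
projector onto
\[
\Big(\bigoplus_{\Gamma\text{ odd}}\XX_\Gamma\Big)\times
\Big(\bigoplus_{\Gamma\text{ even}}\XX_\Gamma\Big).
\]
Suppose that the $t$th query is addressed to $\Pi_i$. The $i$-cells which end at
$I_t$ or earlier are known at that time. The others involve only vectors
$\mathsf e_s$ with $s\geq t$, which are orthogonal to the query. The answer can
thus be given at time $t$, and it agrees with the final $\Pi_i$.

The vector $\overline w=\sum_{t=0}^{N+1}\sqrt{|I_t|}\,\mathsf e_t$ is identified
with a constant function and has the required properties. Let $\phi$ be the
projection of $\widehat w$ onto the span of the $\mathsf e_t$. It equals
$\scal{\widehat w}{\mathsf e_0}$ on $I_0$ and $0$ on $I_{N+1}$, and
$\|\Pi_i\Delta\widehat w\|^2=V_i/2$. The claim follows from Lemma~\ref{l:1} by
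homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
For the upper bound, let $\overline n_k$ be the minimum in \eqref{e:b} which
corresponds to $Q_k$, and let $n_k$ be the largest power of $2$ such that
$2n_k-1\leq\overline n_k$. Set $n=\max_kn_k$ and $p_k=n/n_k$, and run $n$ exact
iterations of \eqref{e:algo} with $\bx_0=0$ and $\eps_t\equiv0$. The periods
divide one another, so Remark~\ref{r:1}(ii) shows that the budget is respected.
Since $4n_k>\overline n_k$, we have $\beta/n\leq4\mathfrak b$. Thus
\eqref{e:rate} gives $\mathfrak R\leq8\varrho\,\mathfrak b/\chi$, and we let
$\chi\uparrow1$.

For the lower bound, set $\kappa=\varrho/\sqrt3$ and
$H=\{w\in\XX\mid\scal{w}{\mathsf e_0}=\kappa\}$. We use three families of
instances, identifying $\XX^2$ and $\XX^3$ with $\ell^2$ through fixed unitary
maps. Any of $A$, $C$, $B_i^{-1}$, $D_i^{-1}$, $L_i$ which is not specified is
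zero. On each family, a method is a procedure in the sense of Lemma~\ref{l:2}.

First, let $\HH=\XX$, $\GG_i=\XX^2$, and $A=N_H$. If
$\mathsf L_i\leq\mathsf R_i$, let $L_i=\lambda_i\Pi_i\Delta$. Otherwise, let
$L_i=\lambda_i\Delta$ and $B_i^{-1}=N_{\ran\Pi_i}$, all of whose resolvents
equal $\Pi_i$. Then $\Pi_i$ is evaluated at most
$2\min\{\mathsf L_i,\mathsf R_i\}$ times, and $(\kappa\overline w,0)\in\bZ$. If
$(u,w)\in\bK(x,v)$, then $x\in H$ and $\Pi_iw_i=-\lambda_i\Pi_i\Delta x$.
Lemma~\ref{l:2} with $\widehat w=x$ gives
\begin{equation}\label{e:low1}
\mathfrak R\geq\frac{\kappa}{12000}
\sqrt{\sum_{i=1}^m\frac{\lambda_i^2}{\min\{\mathsf L_i,\mathsf R_i\}^2}}.
\end{equation}

Second, set $\Lambda=(\sum_i\lambda_i^2)^{1/2}$ and $\tau_i=\lambda_i/\Lambda$.
With a single projector $\Pi$, let $\HH=\XX^2$, $\GG_i=\XX$, $A=N_{\ran\Pi}$,
$L_i=\lambda_i\Delta^*$, and $B_i^{-1}=N_{\tau_iH}$. Then
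$(0,(\tau_i\kappa\overline w)_i)$ lies in $\bZ$ and has norm at most $\varrho$.
If $(u,w)\in\bK(x,v)$, then $\widehat w=\sum_i\tau_iv_i\in H$ and
$\Pi u=\Lambda\Pi\Delta\widehat w$. Hence
\begin{equation}\label{e:low2}
\mathfrak R\geq\frac{\kappa}{6000}\,\frac{\Lambda}{\mathsf R_0}.
\end{equation}

Third, fix $i\in\{0,\ldots,m\}$. Take the first family with one dual block and
with $(\nu_i,\mathsf N_i,\mathsf R_i)$ in place of
$(\lambda_1,\mathsf L_1,\mathsf R_1)$. Its Kuhn--Tucker operator on $\XX^3$ is
$\bM'+\bQ'$, where $\bQ'$ is skew and $\|\bQ'\|\leq\nu_i$. Use $(\bM',\bQ')$ as
$(A,C)$ if $i=0$, and as $(B_i^{-1},D_i^{-1})$ otherwise. The projector is
evaluated at most $2\min\{\mathsf N_i,\mathsf R_i\}$ times, and therefore
\begin{equation}\label{e:low3}
\mathfrak R\geq\frac{\kappa}{12000}\,
\frac{\nu_i}{\min\{\mathsf N_i,\mathsf R_i\}}.
\end{equation}
Adding \eqref{e:low1}, \eqref{e:low2}, and the best instance of \eqref{e:low3}
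gives $3\mathfrak R\geq\kappa\mathfrak b/12000$, which suffices.
\end{proof}

\begin{remark}
In Example~\ref{ex:1}, take $p_0=1$ and let $p_i=q_i$ be the largest power of $2$
not exceeding $i^{4/3}$. Then $\beta\leq3$, $P\leq m^{4/3}$, and $\sum_k1/p_k$
is bounded independently of $m$. A residual $\delta$ is thus reached with
$O(\varrho/\delta+m^{4/3})$ evaluations in all. By Theorem~\ref{t:2}, a
deterministic method which evaluates all the operators equally often needs
$\Omega(m\varrho/\delta)$ evaluations in the worst case. Randomized methods are
not covered by the lower bound.
\end{remark}

\section{Minimization problems}\label{sec:5}

For minimization, \cite[Theorem~4.2]{CP12} again requires $\bZ\neq\varnothing$,
which is secured there by constraint qualifications. We now dispense with them.
Between functions, $\infconv$ denotes the infimal convolution.

\begin{problem}\label{prob:2}
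In Problem~\ref{prob:1}, take $A=\partial f$, $C=\nabla h$, $B_i=\partial g_i$,
and $D_i=\partial\ell_i$. Here $f\in\Gamma_0(\HH)$, $h\colon\HH\to\RR$ is convex
with a $\nu_0$-Lipschitzian gradient, $g_i$ and $\ell_i$ belong to
$\Gamma_0(\GG_i)$, and $\ell_i$ is $1/\nu_i$-strongly convex. The task is to
minimize
\begin{equation}
F\colon x\mapsto f(x)+\sum_{i=1}^m(g_i\infconv\ell_i)(L_ix-r_i)+h(x)-\scal{x}{z},
\end{equation}
which is assumed to be proper.
\end{problem}

In this setting, \eqref{e:algo} uses only $\prox_{\gamma f}$,
$\prox_{\gamma g_i^*}$, $\nabla h$, $\nabla\ell_i^*$, $L_i$, and $L_i^*$.

\begin{theorem}\label{t:3}
In Problem~\ref{prob:2}, $\widetilde T=\partial F$. Suppose that $F$ has a
minimizer, let $\overline x$ be the minimizer nearest to $x_0$, and run
\eqref{e:algo} with arbitrary periods. Then $x_n\to\overline x$ strongly in each
of the following cases.
\begin{enumerate}
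\item
$f+h$ is strongly convex, $\eps_n\equiv0$, and $E_n=o(n)$.
\item
$(\eps_n)$ satisfies \eqref{e:slow} and $E_n=o(n\eps_n)$.
\item
The spaces are finite-dimensional, the functions $f$, $h$, $g_i$, $\ell_i$ are
semialgebraic, $\eps_n=1/\log(n+1)$, and $E_n=o(n/\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\varphi=f+h-\scal{\cdot}{z}$, $L\colon x\mapsto(L_ix)_i$, and
$G\colon w\mapsto\sum_i(g_i\infconv\ell_i)(w_i-r_i)$. Since $\ell_i^*$ is
real-valued and differentiable, $g_i\infconv\ell_i\in\Gamma_0(\GG_i)$ and its
conjugate has subdifferential $\partial g_i^*+\nabla\ell_i^*$. Hence
\[
\bK(x,v)=(\partial\varphi(x)+L^*v)\times(\partial G^*(v)-Lx).
\]
Let $u\in\partial F(x)$. For $t>0$, set $G_t=G\infconv(t\|\cdot\|^2/2)$ and
$\Psi_t=\varphi+G_t\circ L+\|\cdot-x-u\|^2/2$. Let $y_t$ be the minimizer of
$\Psi_t$ and $\mu_t$ its minimum. As $t\uparrow+\infty$, $\Psi_t$ increases to
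$\Psi=F+\|\cdot-x-u\|^2/2$, whose unique minimizer is $x$. Thus $\mu_t$
increases to some $\mu\leq\Psi(x)$. By strong convexity,
$\|y_t-y_{t'}\|^2/2\leq\mu_{t'}-\mu_t$ for $t\leq t'$, so $y_t$ converges
strongly to some $y$. Lower semicontinuity gives $\Psi_t(y)\leq\mu$ for every
$t$, and therefore $y=x$.

Set $v_t=\nabla G_t(Ly_t)$. Then $v_t\in\partial G(Ly_t-v_t/t)$, and hence
$(x+u-y_t,-v_t/t)\in\bK(y_t,v_t)$. Furthermore,
\[
G_{t/2}(Ly_t)\leq G(Ly_t-v_t/t)+\frac{\|v_t\|^2}{4t}
=G_t(Ly_t)-\frac{\|v_t\|^2}{4t},
\]
so that $\|v_t\|^2/(4t)\leq\mu_t-\mu_{t/2}\to0$. Consequently,
$\omega_t(x,u)\leq2\|y_t-x\|+2\|v_t\|^2/t\to0$. The monotone operator
$\widetilde T$ thus extends the maximally monotone operator $\partial F$, and
the two coincide.

Cases (i) and (ii) now follow from Theorem~\ref{t:1}(i)(d) and
Theorem~\ref{t:1}(ii). In case (iii), the Tarski--Seidenberg theorem shows that
$\gra\bK$ and the function $t\mapsto\omega_t(\overline x,0)$ are semialgebraic.
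A semialgebraic function of one variable is either eventually zero or asymptotic
at $+\infty$ to $at^s$ for some $a\neq0$ and $s\in\mathbb Q$ \cite{DM96}. Since
$\omega_t(\overline x,0)\to0$, it is $O(t^s)$ for some $s<0$, and \eqref{e:slow}
holds.
\end{proof}

Case (iii) includes every semidefinite program which has an optimal solution,
even when there is a duality gap or the dual is infeasible. In case (ii), the
admissible sequences $(\eps_n)$ depend on the problem. Our last result shows
that no other algorithm can remove this kind of restriction.

\begin{proposition}\label{p:1}
In Problem~\ref{prob:2}, let $\HH=\RR^2$, $m=1$, $L_1(s,t)=t$, $h=0$, $z=0$,
$r_1=0$, and let $g_1=\ell_1$ be the indicator function of $\{0\}$. Consider a
deterministic algorithm which produces a sequence in $\RR^2$, each term after
finitely many adaptive evaluations of the operators
$(\prox_{\gamma f})_{\gamma>0}$. There exists $f\in\Gamma_0(\RR^2)$ with compact
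domain such that $F$ has a minimizer and the sequence does not converge to a
minimizer.
\end{proposition}

\begin{proof}
Suppose not. Let $\psi(s,t)=-\sqrt t$ on $[-1,1]\times[0,1]$ and $\psi=+\infty$
elsewhere, and set $a_k(s)=4^{-k}((-1)^ks-2)$. On $[-1,1]$ we have
$-3\leq a_0<a_1<\cdots<0$ and $a_k\to0$. We define inductively numbers
$0=\kappa_0<\kappa_1<\cdots$, indices $n_0<n_1<\cdots$, and functions
\[
f_k\colon(s,t)\mapsto\psi(s,t)+\max_{0\leq l\leq k}\big(a_l(s)-\kappa_lt\big).
\]
For $f=f_k$, the only minimizer of $F$ is $((-1)^{k+1},0)$. Choose $n_k$ so that
the $n_k$th term produced for $f_k$ is within $1/2$ of this point. Since
$\partial f_k$ is empty on the line $t=0$, the finitely many answers received by
then lie in the half-plane $t>0$. Choose $\kappa_{k+1}>\kappa_k$ so that they
lie in the open half-plane $t>3/\kappa_{k+1}$.

Now set $f=\sup_kf_k\in\Gamma_0(\RR^2)$. It vanishes on $[-1,1]\times\{0\}$, so
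$F$ has minimizers. It coincides with $f_k$ on the half-plane
$t>3/\kappa_{k+1}$. A proximal point is characterized as a local minimizer of a
convex function, so the algorithm receives the same answers for $f$ as for $f_k$
up to its $n_k$th term. The sequence produced for $f$ therefore comes within
$1/2$ of each of $(1,0)$ and $(-1,0)$ infinitely often, a contradiction.
\end{proof}

\begin{remark}
Since $C$ is continuous, adding it to the problem adds it to $\widetilde T$.
Hence, if $\nabla h$ is replaced by an arbitrary monotone Lipschitzian operator
$C$, then $\widetilde T=\partial F+C$, where $F$ is formed with $h=0$. This
operator is maximally monotone. Theorem~\ref{t:1}(ii) therefore applies to the
variational inequality $0\in\partial F(x)+Cx$ without constraint qualification.
For semialgebraic data in finite dimension, $\eps_n=1/\log(n+1)$ is again
admissible whenever a solution exists.
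\end{remark}

\end{document}
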